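\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}

\newcommand{\LD}[1]{\mathsf{#1}_n\mathbf{D}}
\newcommand{\LC}[1]{\mathsf{#1}_n\mathbf{DPC}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\dep}{\mathit{dep}}

\begin{document}

\begin{titlepage}
\vspace*{1.6cm}
\begin{center}
{\LARGE\bfseries Uniform Interpolation with Distributed Knowledge:\\[0.3em] Short Proofs and a Three-Agent Counterexample}\\[1.5em]
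{\large Claude. Autonomous unpublished manuscript}\\[2em]
\begin{minipage}{0.86\textwidth}
\small
\textbf{Abstract.}
A uniform interpolant of a formula is its strongest consequence in which a given atom does not occur. Wang and Fang (arXiv:2603.28036) state that uniform interpolants always exist in six $n$-agent logics of distributed knowledge. We show that this statement is false for $\LD{K45}$, $\LD{KD45}$, and $\LD{S5}$ when $n\geq 3$: a formula of modal depth two has no uniform interpolant. We give short proofs of all the remaining cases. Uniform interpolants exist, with no increase in modal depth, in $\LD{K}$, $\LD{D}$, and $\LD{T}$ for every $n$, and in the other three logics when $n\leq 2$ or the formula has depth at most one. The proofs use two explicit products of models, in the style of Visser's layered bisimulations, and no recursive model construction. Finally, we show that the classification by the number of agents is unchanged when propositional common knowledge is added.
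\end{minipage}
\end{center}
\vfill
\end{titlepage}

\tableofcontents
\newpage

\section{Introduction}

\emph{Uniform interpolation} asks whether everything that a formula says without mentioning an atom $p$ can be said by a single formula without $p$. In knowledge representation, this is the problem of forgetting $p$. This paper concerns the problem for \emph{distributed knowledge}, where the accessibility relation of a group is the intersection of the relations of its members \cite{FHMV}.

Pitts \cite{Pitts} proved uniform interpolation for intuitionistic logic by proof theory, and B\'ilkov\'a \cite{Bilkova} adapted his method to $\mathsf K$ and $\mathsf T$. The semantic approach, based on bisimulations of bounded depth, is due to Ghilardi and Zawadowski \cite{GZ} and to Visser \cite{Visser}. Visser's proof for $\mathsf K$ amalgamates two models that agree up to a given depth; Sano \cite{Sano} has recently extended it to tense logic. Fang, Liu, and van Ditmarsch \cite{FLD} treated the multi-agent versions of $\mathsf K$, $\mathsf D$, $\mathsf T$, $\mathsf{K45}$, $\mathsf{KD45}$, and $\mathsf{S5}$ by deleting literals from canonical formulas. On the negative side, the property is known to fail for global consequence in $\mathsf K$ and for description logic terminologies, where a hidden atom can express a reachability condition; see \cite{LW,KM}.

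For distributed knowledge, the appropriate notion of bisimulation is Roelofsen's collective bisimulation \cite{Roelofsen}. Su \cite{Su} used sequent calculi to prove uniform interpolation in $\LD K$, $\LD D$, and $\LD T$. His result also eliminates agent symbols, which we do not consider. Murai, Liu, and Sano \cite{MLS} derived Craig interpolation in $\LD{K45}$, $\LD{KD45}$, and $\LD{S5}$ from an analytic cut property.

The closest work, and our starting point, is that of Wang and Fang \cite{WF}. Their main theorem states that all six logics have uniform interpolation for every number $n$ of agents. Their argument uses canonical formulas, two pruning operations, and a recursive construction that merges multi-pointed models. Our aim was a simpler proof. \emph{The theorem cannot be proved in full, because it is false.} We refute the false cases and give short, self-contained proofs of all the others:

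\begin{itemize}
\item For every $n$, each formula has a uniform interpolant of no greater modal depth in $\LD K$, $\LD D$, and $\LD T$ (Theorem \ref{thm:KDT}). One model, defined on pairs of worlds, serves all three logics. It is a variant of Visser's amalgam.

\item For $n\geq3$, a formula of depth two has no uniform interpolant in $\LD{K45}$, $\LD{KD45}$, or $\LD{S5}$ (Theorem \ref{thm:counter}). This refutes Theorems 5.13 and 5.16 of \cite{WF} for $n\geq 3$. We use the known reachability obstruction. The new point is that three agents reproduce it inside the set of successors of one agent.

\item In these three logics, a uniform interpolant of no greater depth exists if $n\leq2$ or the formula has depth at most one (Theorem \ref{thm:K45}). These are the special cases of \cite[Subsection 5.4]{WF}. We obtain both from one product with a separate depth counter for each agent, which inherits transitivity and Euclideanness from its factors.

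\item With propositional common knowledge, the first three logics have uniform interpolation for every $n$, and the last three have it exactly when $n\leq2$ (Theorems \ref{thm:pcKDT} and \ref{thm:pcK45}). This corrects the claim of \cite{WF} about $\LC{S5}$ and settles the cases $\LC{K45}$ and $\LC{KD45}$ left open there.
\end{itemize}

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:methods} reduces uniform interpolation to the construction of a model. Sections \ref{sec:KDT} and \ref{sec:K45} treat the two families of logics. Section \ref{sec:pc} adds common knowledge, and Section \ref{sec:concl} summarizes. Only the constructions for Section \ref{sec:pc} are deferred to the appendix. No result of \cite{WF} is used in any proof.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{WF}. The set of agents is $\cA=\{1,\dots,n\}$ with $n\geq1$. A \emph{group} is a nonempty subset of $\cA$, and $\cB,\cC$ always denote groups.

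\begin{defn}
The language $\mathcal L_{\bD}$ is built from $\top$ and countably many atoms by the Boolean connectives and an operator $\bD_\cB$ for each group. We write $\bK_i$ for $\bD_{\{i\}}$. The language $\mathcal L^{\bD}_{\mathbf{PC}}$ also allows subformulas $\bC\alpha$ with $\alpha$ propositional. The \emph{depth} $\dep(\phi)$ is the maximal nesting of operators $\bD_\cB$ in $\phi$. In particular, $\dep(\bC\alpha)=0$.
\end{defn}

\begin{defn}
A \emph{model} $M=(S,R,V)$ has a nonempty set $S$ of worlds, a relation $R_i$ on $S$ for each agent, and a set $V(u)$ of atoms true at each world $u$. Put $R_\cB=\bigcap_{i\in\cB}R_i$. The members of $R_\cB(u)=\{v\mid uR_\cB v\}$ are the \emph{$\cB$-successors} of $u$. Let $\TC(u)$ be the set of worlds reachable from $u$ in one or more steps of $\bigcup_i R_i$. Then $\bD_\cB\phi$ holds at $u$ if $\phi$ holds throughout $R_\cB(u)$, and $\bC\alpha$ holds at $u$ if $\alpha$ holds throughout $\TC(u)$.
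\end{defn}

A system $\sL$ is specified by its \emph{$\sL$-models}. The relations $R_i$ are arbitrary for $\mathsf K$, serial for $\mathsf D$, and reflexive for $\mathsf T$. Requiring in addition that they be transitive and Euclidean gives $\mathsf{K45}$, $\mathsf{KD45}$, and $\mathsf{S5}$, respectively. The suffix $\mathbf D$ or $\mathbf{DPC}$ indicates the language. We write $\phi\vDash_\sL\psi$ if $\psi$ holds at every world of an $\sL$-model at which $\phi$ holds.

\begin{fact}\label{fact:same}
In a transitive and Euclidean model, if $v\in R_\cB(u)$ and $\cC\subseteq\cB$, then $R_\cC(v)=R_\cC(u)$.
\end{fact}
\begin{proof}
For $i\in\cC$, transitivity gives $R_i(v)\subseteq R_i(u)$, and Euclideanness gives the converse.
\end{proof}

\section{Uniform Interpolation and Semantic Methods}\label{sec:methods}

This section adapts the standard method of \cite{GZ,Visser} to groups; see also \cite[Section 4]{Sano}. Everything in it applies to both languages.

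\subsection{Uniform interpolation, bisimulation, and forgetting}

\begin{defn}
A \emph{uniform interpolant} of $\phi$ for an atom $p$ in $\sL$ is a formula $\psi$, using only atoms of $\phi$ other than $p$, such that for every $p$-free formula $\chi$,
\[\phi\vDash_\sL\chi\iff\psi\vDash_\sL\chi .\]
The system $\sL$ has the \emph{uniform interpolation property} if such a $\psi$ exists for all $\phi$ and $p$.
\end{defn}

Taking $\chi=\psi$ shows that $\phi\vDash_\sL\psi$. In a system with the property, several atoms can be eliminated one at a time.

\begin{defn}[\cite{Roelofsen,WF}]
A \emph{collective $p$-bisimulation} is a relation between the worlds of two models such that related worlds agree on all atoms other than $p$ and, for every $\cB$, each $\cB$-successor of either is related to some $\cB$-successor of the other. A formula $\psi$, using only atoms of $\phi$ other than $p$, is a \emph{result of forgetting $p$ in $\phi$} if, in $\sL$-models, it holds exactly at the worlds that are collectively $p$-bisimilar to a world of an $\sL$-model satisfying $\phi$.
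\end{defn}

Collectively $p$-bisimilar worlds satisfy the same $p$-free formulas. This follows by induction on formulas, matching successors for $\bD_\cB$ and paths for $\bC$. Hence a result $\psi$ of forgetting is a uniform interpolant: it follows from $\phi$, and each $p$-free consequence of $\phi$ transfers to every world satisfying $\psi$.

\subsection{Bounded equivalence and amalgams}

Fix a finite set $P$ of atoms containing $p$, and let $Q=P\setminus\{p\}$. For worlds $u,u'$ of possibly different models, write
\begin{align*}
u\sim_m u' &\quad\text{if they satisfy the same formulas over $Q$ of depth at most $m$,}\\
u\approx_m u' &\quad\text{if they satisfy the same formulas over $P$ of depth at most $m$.}
\end{align*}
For sets of worlds, $X\sim_m X'$ means that $X$ and $X'$ meet the same $\sim_m$-classes, and likewise for $\approx_m$.

\begin{lem}\label{lem:layers}
The following hold, and so do their analogues for $\approx$ and $P$.
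\begin{enumerate}
\item There are finitely many $\sim_m$-classes, each defined by a formula over $Q$ of depth at most $m$.
\item $u\sim_{m+1}u'$ if and only if $u\sim_0u'$ and $R_\cB(u)\sim_m R'_\cB(u')$ for every $\cB$.
\end{enumerate}
\end{lem}
\begin{proof}
Up to equivalence, there are finitely many formulas over $Q$ of depth $0$. A formula of depth at most $m+1$ is a Boolean combination of these and of formulas $\bD_\cB\theta$ with $\dep(\theta)\leq m$. By induction, there are finitely many formulas of each depth up to equivalence, which gives item 1. The same decomposition gives the ``if'' part of item 2. For ``only if'', note that when $\theta$ defines a $\sim_m$-class, $\neg\bD_\cB\neg\theta$ says that some $\cB$-successor lies in that class.
\end{proof}

From now on, unprimed letters $s,u,v,w,z$ refer to a model $M=(S,R,V)$, and primed letters to a model $M'=(S',R',V')$.

\begin{defn}
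An \emph{amalgam} of $M$ and $M'$ is a model $N$ in which each world $x$ lies \emph{over} a pair $(u,u')\in S\times S'$, called its first and second \emph{coordinates}, subject to two conditions.
\begin{itemize}
\item \textbf{Atoms}: $x$ takes the value of $p$ from $u$, and the values of all other atoms from $u'$.
\item \textbf{Lift}: for every $\cB$, the second coordinates of the $\cB$-successors of $x$ form exactly the set $R'_\cB(u')$.
\end{itemize}
\end{defn}

Thus $x\mapsto u'$ is a collective $p$-bisimulation, and $N$ is serial whenever $M'$ is. In all our constructions, the Atoms condition serves as the definition of the valuation.

\begin{prop}\label{prop:criterion}
Let $k,l\geq0$. Suppose that whenever $s\sim_l s'$ in $\sL$-models $M$ and $M'$, some amalgam of them is an $\sL$-model and has a world $x$ over $(s,s')$ with $x\approx_k s$. Let $\phi$ have depth at most $k$, and let $P$ consist of $p$ and the atoms of $\phi$. Then $\phi$ has a result of forgetting $p$, and hence a uniform interpolant, of depth at most $l$.
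\end{prop}
\begin{proof}
Let $\psi$ be the disjunction of the formulas defining those $\sim_l$-classes that contain a world of an $\sL$-model satisfying $\phi$. It is a $p$-free consequence of $\phi$, so it holds at every world collectively $p$-bisimilar to such a world. Conversely, let $s'$ satisfy $\psi$ in an $\sL$-model. Then $s\sim_l s'$ for some $s$ satisfying $\phi$ in an $\sL$-model. The world $x$ given by the hypothesis satisfies $\phi$ and is collectively $p$-bisimilar to $s'$.
\end{proof}

\section{Uniform Interpolation in \texorpdfstring{$\LD K$, $\LD D$, and $\LD T$}{KnD, DnD, and TnD}}\label{sec:KDT}

The amalgam follows both models for as long as they agree, and afterwards follows only $M'$.

\begin{lem}\label{lem:KDT}
Let $\sL$ be $\LD K$, $\LD D$, or $\LD T$, and let $s\sim_k s'$ in $\sL$-models $M$ and $M'$. Then some amalgam is an $\sL$-model and has a world $x$ over $(s,s')$ with $x\approx_k s$.
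\end{lem}
\begin{proof}
The worlds of $N$ are all the pairs in $S\times S'$. The \emph{rank} of $(u,u')$ is the largest $r\leq k$ with $u\sim_r u'$, or $0$ if there is none. For a pair of rank $r$, put
\begin{equation}\label{eq:pair}
(u,u')\,R^N_i\,(v,v')\iff u'R'_iv'\ \text{ and, if $r>0$, also }\ uR_iv\ \text{ and }\ v\sim_{r-1}v'.
\end{equation}
The rank does not depend on $i$, so \eqref{eq:pair} remains true with any group $\cB$ in place of $i$.

For Lift, let $v'\in R'_\cB(u')$. If $r>0$, Lemma \ref{lem:layers} supplies $v\in R_\cB(u)$ with $v\sim_{r-1}v'$. If $r=0$, any $v$ will do. So $N$ is an amalgam, and it is serial if $M'$ is. By \eqref{eq:pair}, it is reflexive if $M$ and $M'$ are.

We show by induction on $m\leq k$ that
\[u\sim_m u'\quad\Longrightarrow\quad (u,u')\approx_m u .\]
For $m=0$, this follows from Atoms. Let $m>0$, so that $r\geq m$. By \eqref{eq:pair} and Lemma \ref{lem:layers}, the first coordinates of the $\cB$-successors of $(u,u')$ form exactly $R_\cB(u)$. Each such successor $(v,v')$ has $v\sim_{m-1}v'$, so $(v,v')\approx_{m-1}v$ by the inductive hypothesis. Lemma \ref{lem:layers} now gives $(u,u')\approx_m u$. Take $x=(s,s')$ and $m=k$.
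\end{proof}

\begin{thm}\label{thm:KDT}
For every $n$, the systems $\LD K$, $\LD D$, and $\LD T$ have the uniform interpolation property. The interpolant of $\phi$ can be chosen to be a result of forgetting, of depth at most $\dep(\phi)$.
\end{thm}
\begin{proof}
Apply Proposition \ref{prop:criterion} with $l=k=\dep(\phi)$, using Lemma \ref{lem:KDT}.
\end{proof}

\noindent\textbf{Remark}: This also recovers the description of interpolants by literal elimination in \cite{WF}. A canonical formula of level $0$ is a minterm $\mu$ over $P$. One of level $k+1$ has the form
\[\mu\wedge\bigwedge_\cB\Big(\bD_\cB\bigvee\Phi_\cB\wedge\bigwedge_{\eta\in\Phi_\cB}\neg\bD_\cB\neg\eta\Big),\]
where each $\Phi_\cB$ is a set of canonical formulas of level $k$. Let $\delta$ be $\sL$-satisfiable and canonical of level $k$. Deleting the literals $p$ and $\neg p$ from its minterms gives a consequence $\delta^p$ of $\delta$, which defines a single $\sim_k$-class by Lemma \ref{lem:layers} and induction. So $\delta^p$ is equivalent to the formula $\psi$ of Proposition \ref{prop:criterion} whenever that proposition applies with $l=k$.

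\section{Uniform Interpolation in \texorpdfstring{$\LD{K45}$, $\LD{KD45}$, and $\LD{S5}$}{K45nD, KD45nD, and S5nD}}\label{sec:K45}

We first show that uniform interpolation fails with three agents at depth two. We then show that it holds if either number is lowered.

\subsection{With three agents, a uniform interpolant may not exist}

Let $n\geq3$. Abbreviate $\bD_{\{1,2\}}\theta\wedge\bD_{\{1,3\}}\theta$ by $\bE\theta$, so that $\bE$ is the box of the relation $R_{\bE}=R_{\{1,2\}}\cup R_{\{1,3\}}$. Consider the following formula of depth two:
\[\phi_{cou}\;=\;\bE p\wedge\bK_1\big(p\to(q\wedge\bE p)\big).\]
If $R_1$ is transitive, every path along $R_\bE$ stays among the $1$-successors of its starting point. The single operator $\bK_1$ therefore controls paths of every length.

\begin{thm}\label{thm:counter}
Let $n\geq3$, and let $\sL$ be $\LD{K45}$, $\LD{KD45}$, or $\LD{S5}$, or the $\mathbf{DPC}$ version of one of them. Then $\phi_{cou}$ is $\sL$-satisfiable and has no uniform interpolant for $p$ in $\sL$.
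\end{thm}
\begin{proof}
First,
\begin{equation}\label{eq:cons}
\phi_{cou}\vDash_\sL\bE^m q\qquad\text{for every }m\geq1 .
\end{equation}
Indeed, let $\phi_{cou}$ hold at $s$, and let $X$ be the set of worlds in $R_1(s)$ that satisfy $p$. Since $R_\bE\subseteq R_1$, the first conjunct gives $R_\bE(s)\subseteq X$. By the second conjunct and the transitivity of $R_1$, every $t\in X$ satisfies $q$ and has $R_\bE(t)\subseteq X$. This proves \eqref{eq:cons}.

Now take the model with worlds $0,1,2,\dots$ and $\infty$, and with the following equivalence relations:
\begin{itemize}
\item $R_2$ has the classes $\{0,1\},\{2,3\},\{4,5\},\dots$ and $\{\infty\}$;
\item $R_3$ has the classes $\{0\},\{1,2\},\{3,4\},\dots$ and $\{\infty\}$;
\item every other relation, including $R_1$, is universal.
\end{itemize}
Let $p$ hold only at $\infty$, let $q$ fail only at $0$, and let all other atoms be false:
\[
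\underset{\neg q}{0}\ \overset{R_2}{\longleftrightarrow}\ \underset{q}{1}\ \overset{R_3}{\longleftrightarrow}\ \underset{q}{2}\ \overset{R_2}{\longleftrightarrow}\ \underset{q}{3}\ \overset{R_3}{\longleftrightarrow}\ \cdots\qquad\qquad\underset{p,\,q}{\infty}
\]
This is an $\mathsf{S5}$-model, and hence an $\sL$-model. The formula $\phi_{cou}$ holds at $\infty$, and $\bE^mq$ fails at the world $m$.

We claim that a $p$-free formula of depth at most $d$ has a constant truth value on $S_d=\{d+1,d+2,\dots\}\cup\{\infty\}$. The proof is by induction on the formula. Atoms and Boolean connectives are immediate. Formulas $\bC\alpha$, and formulas $\bD_\cB\theta$ with $2,3\notin\cB$, quantify over the whole model and so are constant everywhere. There remains $\bD_\cB\theta$ where $\cB$ contains $2$ or $3$. For $t\in S_d$, the set $R_\cB(t)$ is then a nonempty subset of $S_{d-1}$, on which $\theta$ is constant by the inductive hypothesis. This proves the claim.

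Suppose that $\psi$ is a uniform interpolant, of depth $d$. Since $\phi_{cou}\vDash_\sL\psi$, it holds at $\infty$, and so at $d+1$ by the claim. By \eqref{eq:cons}, we have $\psi\vDash_\sL\bE^{d+1}q$. But $\bE^{d+1}q$ fails at $d+1$, a contradiction.
\end{proof}

\noindent\textbf{Remark}: The counterexample in \cite[Subsection 5.1]{WF} rules out only the candidate $\delta^p$, whereas Theorem \ref{thm:counter} rules out candidates of every depth. It also points to a gap in the Construction Lemma \cite[Lemma 5.11]{WF}. Suppose that Step 1 of that construction creates a world $t$ for the group $\{1\}$. Step 2-1 then creates $\{1,2\}$-successors $u$ of $t$, but it is not applied to these new worlds. So $u$ receives no $\{1,3\}$-successor, except for a loop in the $\mathsf{S5}$ case. The verification of the Back condition at $u$ assumes that the group being tested is the one for which $u$ was created.

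\subsection{Uniform interpolation for two agents or depth one}\label{subsec:two}

Throughout this subsection, $\sL$ is $\LD{K45}$, $\LD{KD45}$, or $\LD{S5}$, the models $M$ and $M'$ are $\sL$-models, $k\geq1$, and
\begin{equation}\label{eq:hyp}
n\leq2\quad\text{or}\quad k=1 .
\end{equation}
The relation \eqref{eq:pair} need not be transitive, because the rank may drop at every step. We therefore give each agent its own counter, which stays fixed along that agent's edges. The value $-1$ means that the agent no longer follows $M$.

\begin{defn}\label{defn:adm}
A \emph{budget} is a vector $a\in\{-1,0,\dots,k-1\}^\cA$ with $\max a-\min a\leq1$. Put $a_\cB=\min_{i\in\cB}a_i$. A triple $(u,u',a)$, where $a$ is a budget, is \emph{admissible} if
\begin{itemize}
\item[(A1)] $u\sim_{\max a}u'$, provided that $\max a\geq0$;
\item[(A2)] $R_\cB(u)\sim_{a_\cB}R'_\cB(u')$ for every $\cB$ with $a_\cB\geq0$.
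\end{itemize}
If $a_\cB\geq0$, let $a[\cB]$ be the vector that agrees with $a$ on $\cB$ and equals $a_\cB-1$ elsewhere.
\end{defn}

The next lemma is the only place where \eqref{eq:hyp} is needed. Its last case rests on an observation also used in \cite[Subsection 5.4]{WF}: a joint step of both agents costs no depth.

\begin{lem}[Step Lemma]\label{lem:step}
Let $(u,u',a)$ be admissible and $m=a_\cB\geq0$. If $v\in R_\cB(u)$, $v'\in R'_\cB(u')$, and $v\sim_mv'$, then $(v,v',a[\cB])$ is admissible.
\end{lem}
\begin{proof}
Write $b=a[\cB]$. For $\cC\subseteq\cB$, condition (A2) is inherited from $(u,u',a)$ by Fact \ref{fact:same}. For any other $\cC$ we have $b_\cC=m-1$, and (A2) follows from $v\sim_mv'$ by Lemma \ref{lem:layers}.

If $a$ is constant on $\cB$, then $b$ is a budget with maximum $m$, and (A1) is the hypothesis $v\sim_m v'$. Otherwise, $a$ takes two different nonnegative values on $\cB$. By \eqref{eq:hyp}, this forces $\cB=\cA$, so $b=a$. By Fact \ref{fact:same}, the worlds $v$ and $v'$ then have the same successors as $u$ and $u'$, respectively, for every group. Since $v\sim_0v'$, Lemma \ref{lem:layers} turns $u\sim_{\max a}u'$ into $v\sim_{\max a}v'$.
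\end{proof}

\begin{lem}\label{lem:K45}
Assume \eqref{eq:hyp}. If $s\sim_ks'$, then some amalgam is an $\sL$-model and has a world $x$ over $(s,s')$ with $x\approx_ks$.
\end{lem}
\begin{proof}
The worlds of $N$ are the admissible triples, with $(u,u',a)$ lying over $(u,u')$. Put
\begin{equation}\label{eq:triple}
(u,u',a)\,R^N_i\,(v,v',b)\iff u'R'_iv',\quad a_i=b_i,\quad\text{and, if $a_i\geq0$, also }uR_iv .
\end{equation}
For each fixed value of $a_i$, this is the pullback of either $R'_i$ or the product of $R_i$ and $R'_i$. So it is transitive and Euclidean, and it is reflexive if $R_i$ and $R'_i$ are.

For Lift, let $(u,u',a)$ be admissible and $v'\in R'_\cB(u')$. If $a_i=-1$ for all $i\in\cB$, then $(u,v',(-1,\dots,-1))$ is a $\cB$-successor. Otherwise, let $\cC=\{i\in\cB\mid a_i\geq0\}$. By (A2) and the Step Lemma, there is a $\cC$-successor of the form $(v,v',a[\cC])$. If $j\in\cB\setminus\cC$, then $a_j=-1$, so $a_\cC=0$ and $a[\cC]_j=-1$. This triple is therefore a $j$-successor too, and hence a $\cB$-successor. So $N$ is an amalgam, it is serial if $M'$ is, and it is an $\sL$-model.

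We show by induction on $m\geq 0$ that for every admissible triple,
\[\max a\geq0\ \text{ and }\ m\leq\min a+1\quad\Longrightarrow\quad(u,u',a)\approx_mu .\]
For $m=0$, use (A1) and Atoms. Let $m>0$, so that all entries of $a$ are at least $m-1\geq0$. By \eqref{eq:triple}, (A2), and the Step Lemma, the first coordinates of the $\cB$-successors of $(u,u',a)$ form exactly $R_\cB(u)$. If $(v,v',b)$ is such a successor, then $b$ shares an entry with $a$, so $\min b+1\geq\max b\geq m-1$. Thus $(v,v',b)\approx_{m-1}v$ by the inductive hypothesis, and Lemma \ref{lem:layers} completes the step.

Finally, $x=(s,s',(k-1,\dots,k-1))$ is admissible by Lemma \ref{lem:layers}, and the case $m=k$ gives $x\approx_ks$.
\end{proof}

\begin{thm}\label{thm:K45}
Let $\sL$ be $\LD{K45}$, $\LD{KD45}$, or $\LD{S5}$. If $n\leq2$ or $\dep(\phi)\leq1$, then $\phi$ has a result of forgetting $p$, and hence a uniform interpolant, of depth at most $\dep(\phi)$. The system $\sL$ has the uniform interpolation property if and only if $n\leq2$.
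\end{thm}
\begin{proof}
If $\phi$ is propositional, take $\phi[\top/p]\vee\phi[\bot/p]$. Otherwise, apply Proposition \ref{prop:criterion} with $l=k=\dep(\phi)$, using Lemma \ref{lem:K45}. The failure for $n\geq3$ is Theorem \ref{thm:counter}.
\end{proof}

\section{Uniform Interpolation with Propositional Common Knowledge}\label{sec:pc}

In $\mathcal L^{\bD}_{\mathbf{PC}}$, formulas of depth $0$ also describe which valuations are reachable from a world. An amalgam must therefore keep some information about $M$ after it stops following $M$. It is enough to remember a set of reachable worlds and to draw all later valuations from that set. Appendix \ref{app} makes this change to both constructions.

\begin{thm}\label{thm:pcKDT}
For every $n$, the systems $\LC K$, $\LC D$, and $\LC T$ have the uniform interpolation property, with no increase in depth.
\end{thm}
\begin{proof}
Apply Proposition \ref{prop:criterion} with $l=k$, using Lemma \ref{lem:pcKDT}.
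\end{proof}

\begin{thm}\label{thm:pcK45}
Each of $\LC{K45}$, $\LC{KD45}$, and $\LC{S5}$ has the uniform interpolation property if and only if $n\leq2$. For $n=2$ and $k\geq1$, a formula of depth at most $k$ has a uniform interpolant of depth at most $k+1$.
\end{thm}
\begin{proof}
For $n\geq3$, use Theorem \ref{thm:counter}. For $n=1$, transitivity makes $\bC\alpha$ equivalent to $\bK_1\alpha$, so Theorem \ref{thm:K45} applies. For $n=2$, apply Proposition \ref{prop:criterion} with $l=k+1$, using Lemma \ref{lem:pcK45}.
\end{proof}

In particular, the conjecture of \cite[Subsection 6.3]{WF} that $\LC{KD45}$ has uniform interpolation is true for $n\leq2$ and false for $n\geq3$.

\section{Conclusion}\label{sec:concl}

Table \ref{tab:summary} collects the results. For $n\geq3$, the logics $\LD{K45}$, $\LD{KD45}$, and $\LD{S5}$ have Craig interpolation \cite{MLS} but lack uniform interpolation. The cause is that two incomparable groups can share an agent, whose knowledge operator then acts as a global modality for both. With at most two agents this cannot happen, and one counter per agent suffices to amalgamate models.

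We have not determined whether the extra unit of depth in Theorem \ref{thm:pcK45} is necessary. It is also natural to ask, for $n\geq3$, whether one can decide if a given formula has a uniform interpolant, as one can for description logic terminologies \cite{LW}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
\hline
 & $\mathsf K,\mathsf D,\mathsf T$ & $\mathsf{K45},\mathsf{KD45},\mathsf{S5}$ & $\mathsf{K45},\mathsf{KD45},\mathsf{S5}$\\
 & every $n$ & $n\leq2$ & $n\geq3$\\
\hline
$\mathcal L_{\bD}$ & yes$^*$ & yes$^*$ & no\\
$\mathcal L_{\bD}$, depth at most $1$ & yes$^*$ & yes$^*$ & yes$^*$\\
$\mathcal L^{\bD}_{\mathbf{PC}}$ & yes$^*$ & yes & no\\
\hline
\end{tabular}
\caption{Whether every formula has a uniform interpolant. A star marks the cases in which we have shown that the depth need not increase.}
\label{tab:summary}
\end{table}

\appendix
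\section{The deferred proofs}\label{app}

Here $\sim_m$ and $\approx_m$ refer to $\mathcal L^{\bD}_{\mathbf{PC}}$. Each amalgam has \emph{core} worlds, which lie over pairs with $u\sim_0u'$, and \emph{tails}. The tails copy a part of $M'$ with all permitted valuations, as in the base cases of \cite[Section 6]{WF}.

A \emph{tail} is a triple $\langle X,v,v'\rangle$ such that $v$ and $v'$ agree on the atoms of $Q$ and, for some $z\sim_0z'$, we have $v\in X=\TC(z)$ and $v'\in\TC(z')$. It lies over $(v,v')$. If $z\sim_0z'$, the same valuations of $Q$ occur in $\TC(z)$ and in $\TC(z')$. Hence:
\begin{itemize}
\item[(T)] If $z\sim_0z'$, then every $v\in\TC(z)$ forms a tail $\langle\TC(z),v,v'\rangle$ with some $v'\in\TC(z')$, and every $v'\in\TC(z')$ does so with some $v\in\TC(z)$.
\end{itemize}
Both amalgams contain all tails, with an $i$-edge from $\langle X,v,v'\rangle$ to $\langle X,w,w'\rangle$ whenever $v'R'_iw'$. By (T), these edges supply the successors that Lift requires at a tail.

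Call a world over $(z,z')$ a \emph{gate} if $z\sim_0z'$ and, for every $i$, it has an $i$-edge to every tail $\langle\TC(z),v,v'\rangle$ with $z'R'_iv'$. Put $Y(x)=\TC(u)$ for a core world $x$ over $(u,u')$, and $Y(x)=X$ for a tail $x=\langle X,v,v'\rangle$.

\begin{lem}\label{lem:reach}
Suppose that an amalgam of this form satisfies the following conditions.
\begin{itemize}
\item[(R1)] If $y$ lies over $(v,v')$ and is a successor of a world $x$, then $v\in Y(x)$ and $Y(y)\subseteq Y(x)$.
\item[(R2)] If a core world over $(u,u')$ is not a gate, then for each successor $v$ of $u$, it has a successor with first coordinate $v$ that is a core world or a gate.
\end{itemize}
Then $x\approx_0u$ for every core world $x$ over $(u,u')$.
\end{lem}
\begin{proof}
Every world agrees with its first coordinate on the atoms of $P$. So it suffices to show that the first coordinates of the worlds reachable from $x$ form exactly $\TC(u)$. They lie in $\TC(u)$ by (R1).

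Conversely, let $w\in\TC(u)$. Use (R2) to follow a path from $u$ to $w$ in the amalgam. Either we complete the path, or we meet a gate over some $(z,z')$ with $w\in\TC(z)$. In the second case, (T) gives a tail $\langle\TC(z),w,w'\rangle$ with $w'\in\TC(z')$. By (T) again, a path from $z'$ to $w'$ lifts to a path from the gate to this tail.
\end{proof}

\begin{lem}\label{lem:pcKDT}
Lemma \ref{lem:KDT} also holds for $\LC K$, $\LC D$, and $\LC T$.
\end{lem}
\begin{proof}
The core worlds are the pairs with $u\sim_0u'$, ranked as before. A pair of positive rank has the successors given by \eqref{eq:pair}, all of which are core worlds. A pair of rank $0$ has exactly the edges that make it a gate, together with a loop for every agent in the case of $\LC T$. Tails have only the edges described above.

Lift holds as before at positive rank, and by (T) elsewhere. The amalgam is reflexive in the case of $\LC T$, so it is an $\sL$-model in all three cases. Condition (R1) holds by inspection of the edges, using $u\in\TC(u)$ for the added loops. Condition (R2) follows from Lemma \ref{lem:layers}. Thus Lemma \ref{lem:reach} gives the base case of the induction in Lemma \ref{lem:KDT}. The inductive step concerns only the successors of pairs of positive rank, so it is unchanged.
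\end{proof}

\begin{lem}\label{lem:pcK45}
Let $n=2$ and $k\geq1$, and let $\sL$ be $\LC{K45}$, $\LC{KD45}$, or $\LC{S5}$. If $s\sim_{k+1}s'$ in $\sL$-models, then some amalgam is an $\sL$-model and has a world $x$ over $(s,s')$ with $x\approx_ks$.
\end{lem}
\begin{proof}
Use Definition \ref{defn:adm} with $k+1$ in place of $k$. The Step Lemma remains valid, since its proof uses only Fact \ref{fact:same} and Lemma \ref{lem:layers}. The core worlds are the admissible triples whose budget entries are nonnegative and not both $0$.

Call agent $i$ \emph{idle} at every tail, and at every core world with $a_i=0$. Its \emph{label} is $X$ at a tail $\langle X,v,v'\rangle$, and $X_i(u)=\bigcup_{v\in R_i(u)}\TC(v)$ at a core world $(u,u',a)$. By Fact \ref{fact:same}, any two members of $R_i(u)$ are $i$-successors of each other. Therefore
\begin{equation}\label{eq:label}
uR_iv\quad\Longrightarrow\quad vR_iv\ \text{ and }\ v\in\TC(v)=X_i(u)=X_i(v),
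\end{equation}
and likewise in $M'$.

For $x$ over $(u,u')$ and $y$ over $(v,v')$, put $xR^N_iy$ if $u'R'_iv'$ and one of the following holds:
\begin{itemize}
\item[(i)] $i$ is idle at neither world, their budgets agree at $i$, and $uR_iv$;
\item[(ii)] $i$ is idle at both worlds, with the same label, and $y$ is a tail or $vR_iv$.
\end{itemize}
The last condition in (ii) depends only on $y$. So, as with \eqref{eq:triple}, the relation is transitive and Euclidean, and it is reflexive if $R_i$ and $R'_i$ are. It contains the required edges between tails.

Let $x=(u,u',a)$ be a core world, and let $v\in R_\cB(u)$ and $v'\in R'_\cB(u')$ satisfy $v\sim_{a_\cB}v'$. Then $x$ has a $\cB$-successor over $(v,v')$ that is a core world or a gate:
\begin{itemize}
\item If $\cB=\{i\}$ and $a_i=0$, take $\langle\TC(v),v,v'\rangle$. By \eqref{eq:label}, it is a tail (with $z=v$ and $z'=v'$) and an $i$-successor of $x$. The edges between tails make it a gate.
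\item Otherwise, take $(v,v',a[\cB])$, which is admissible by the Step Lemma. It is a core world, because either $\cB=\cA$ and $a[\cB]=a$, or $\cB=\{i\}$ and $a_i\geq1$. For $j\in\cB$, it is a $j$-successor of $x$ by (i) if $a_j>0$, and by (ii) and \eqref{eq:label} if $a_j=0$.
\end{itemize}
Together with (A2), this proves (R2), and Lift at core worlds. Hence $N$ is an amalgam and an $\sL$-model.

Condition (R1) is clear for edges of type (i). For an edge of type (ii) with label $X$, we have $X\subseteq Y(x)$ and $v\in Y(y)=X$. The latter holds by definition if $y$ is a tail, and by \eqref{eq:label} applied to $vR_iv$ otherwise. This proves (R1).

Finally, we show by induction on $m$ that $(u,u',a)\approx_mu$ for every core world with $m\leq\min a$. The case $m=0$ is Lemma \ref{lem:reach}. If $m>0$, no agent is idle at $(u,u',a)$. Its $\cB$-successors are therefore core worlds $(v,v',b)$ with $\min b\geq m-1$. Their first coordinates form exactly $R_\cB(u)$, by (i), (A2), and the successors just constructed. The inductive hypothesis and Lemma \ref{lem:layers} complete the step. Take $x=(s,s',(k,k))$, which is a core world because $s\sim_{k+1}s'$ and $k\geq1$.
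\end{proof}

\end{document}
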